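\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{nota}{Remark}
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nt}{\widetilde N}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\fim}{\hfill$\square$}

\begin{document}
\title{The upcrossings index of a randomly forced oscillator:\\ exact value and cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The upcrossings index $\eta$ is the factor by which Rice's rate of
upcrossings of a high level must be reduced to allow for clustering. We determine it for the
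stationary response of a nonlinear oscillator to white noise, the standard model of random
vibration. For potentials with regularly varying slope, $\eta$ is asymptotic to a product of two
explicit universal functions, uniformly over all values of the damping. One accounts for returns
to the level on later oscillations. The other, a geometric mean of the error factor in Stirling's
formula, accounts for immediate recrossings. We also find all limits of the point process of
upcrossings. There are five compound Poisson regimes, and in four of them the cluster size
distribution has a closed form.

As consequences we obtain a necessary and sufficient condition for Rice's Poisson approximation in
this model, differentiable stationary processes with any prescribed index, and the consistency in
relative error of a blocks estimator at every damping.

\section{Introduction}

A basic task of Extreme Value Theory is to say how long a stationary process stays below a high
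level $u$. The mean rate $\mu(u)$ of upcrossings of $u$ is usually easy to find, and if
upcrossings came one at a time the answer would be an exponential time with this rate. When they
come in groups, the rate has to be multiplied by the upcrossings index of Ferreira (2006)
\cite{fer}. Let $\Nt_T(u)$ be the number of upcrossings of $u$ before time $T$. We say that the
process has upcrossings index $\eta\in[0,1]$ if, for each $\nu>0$,
\begin{equation}\label{def}
P(\Nt_T(u)=0)\to e^{-\eta\nu}\qquad\text{whenever } u\to+\infty \text{ and } T\mu(u)\to\nu .
\end{equation}
The index was introduced for sequences, as a companion to the extremal index. Unlike the extremal
index, it keeps its meaning for differentiable processes in continuous time. Its estimation was
studied by Sebasti\~ao {\it et al.} (2013) \cite{seb} and by Martins and Sebasti\~ao (2015)
\cite{ms}, whose paper is our starting point. The examples with known $\eta$ in that paper are
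moving maxima and autoregressive sequences, whose clusters are simple runs.

Clustered upcrossings are a much older concern in random vibration, where the standard model is an
oscillator with potential $V$ and damping $\gamma>0$,
\begin{equation}\label{model}
dX_t=Y_t\,dt,\qquad dY_t=-\big(V'(X_t)+\gamma Y_t\big)dt+\sqrt{2\gamma}\,dW_t .
\end{equation}
Its stationary law $\Pi$ has density proportional to $e^{-V(q)-p^2/2}$, and Rice's formula gives
\begin{equation}\label{rice}
\mu(u)=e^{-V(u)}\Big/\Big(\sqrt{2\pi}\int_\R e^{-V(q)}dq\Big).
\end{equation}
Neither depends on $\gamma$. The whole effect of the damping on the distribution of the maximum
therefore lies in the upcrossings index.

\begin{ex}\rm
If $V(q)=q^2/2$, then $X$ is Gaussian. For fixed $\gamma$ its upcrossings are asymptotically
Poisson, so $\eta=1$ (see Leadbetter {\it et al.} (1983) \cite{llr}). This limit is not uniform in
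$\gamma$, for two different reasons. For small $\gamma$ the amplitude changes slowly, and the level
is crossed on many nearby oscillations. For large $\gamma$ the process is close to an
Ornstein--Uhlenbeck process, which recrosses a level infinitely often and whose maxima obey the
different formula of Pickands (1969) \cite{pick}.
\end{ex}

Several parts of this picture have been studied. For the linear oscillator, engineers use the
correction of Vanmarcke (1975) \cite{van}, which is an approximation rather than a limit theorem.
Rawat {\it et al.} (2026) \cite{raw} compute the variance of the number of crossings. In reaction
rate theory, Kramers (1940) \cite{kra} treated very small and very large damping. Mel'nikov and
Meshkov (1986) \cite{mm} formally derived the function $A$ below for weakly damped escape over a
barrier, and the same function occurs for Gaussian random walks in Siegmund (1985) \cite{sieg}.
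The half-space problem for a constant force was solved, by eigenfunction expansions involving
infinite products, in Marshall and Watson (1985) \cite{mw}; see also Hagan {\it et al.} (1989)
\cite{hdl} and Knessl and Morrison (1991) \cite{km}. The rigorous asymptotics for (\ref{model}) of
H\'erau {\it et al.} (2008) \cite{hhs} and Lee {\it et al.} (2025) \cite{lrs} concern transitions
between wells at fixed damping. Compound Poisson limits for level crossings, with geometric
clusters, were obtained by Borovkov and Last (2008) \cite{bl} for a class of jump processes.

In this paper we determine the upcrossings index of (\ref{model}) uniformly over all $\gamma>0$,
together with every limit of the point process of upcrossings. To our knowledge these theorems are
new even for the linear oscillator. No mixing or local dependence condition is assumed. The results
are stated in Section 2 and applied to two families of oscillators in Section 3. Section 4
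concludes, and the appendix contains the proofs.

\section{Computation of the upcrossings index}

Throughout, $(X,Y)$ is the stationary solution of (\ref{model}) and the potential satisfies the
following condition.

\medskip\noindent{\bf Condition (V).} $V\in C^\infty(\R)$, the slope $V'$ is regularly varying at
$+\infty$ with index greater than $-1$, and $-V'(-q)\asymp V'(q)$ as $q\to+\infty$.

\medskip\noindent
Here $\asymp$ means that the ratio stays between two positive constants. The damping enters through
two numbers,
\begin{equation}\label{par}
\Delta=\gamma S(u)\quad\text{and}\quad g=\frac{\gamma}{V'(u)},\qquad\text{where}\quad
S(u)=2\int_\R\sqrt{2(V(u)-V(q))^+}\,dq .
\end{equation}
For weak damping, $\Delta$ is the energy lost in one oscillation that reaches $u$. The number $g$
compares the friction with the restoring force at $u$. We have $\Delta/g\asymp V(u)^{3/2}\to+\infty$.

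\subsection{Two clustering factors}

Let $\beta(\nu)=\log\Gamma(\nu)-(\nu-\frac12)\log\nu+\nu-\frac12\log2\pi$ be the remainder in
Stirling's formula, which decreases strictly from $+\infty$ to $0$ on $(0,+\infty)$. Define
\begin{align}
A(\Delta)&=\exp\Big\{\frac1\pi\int_0^\infty
\log\big(1-e^{-\Delta(s^2+1/4)}\big)\frac{ds}{s^2+1/4}\Big\},\label{A}\\
B(g)&=\exp\Big\{-\frac1\pi\int_0^\infty
\beta\Big(\frac{s^2+1/4}{g^2}\Big)\frac{ds}{s^2+1/4}\Big\}.\label{B}
\end{align}
The measure $ds/(\pi(s^2+1/4))$ is a probability on $(0,+\infty)$, under which $\log(s^2+1/4)$ has
mean zero. Also $\beta(\nu)=-\frac12\log(2\pi\nu)+o(1)$ as $\nu\to0$. By dominated convergence,
$A$ and $B$ are continuous, strictly monotone and satisfy
\begin{equation}\label{AB}
A(\Delta)\sim\Delta\ \ (\Delta\to0),\qquad A(+\infty)=B(0+)=1,\qquad
B(g)\sim\sqrt{2\pi}/g\ \ (g\to+\infty).
\end{equation}
Expanding the logarithm in (\ref{A}) gives, with $\Phi$ the standard normal distribution function,
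\begin{equation}\label{series}
A(\Delta)=\exp\Big\{-\sum_{k\ge1}\frac{\chi(k\Delta)}{k}\Big\},\qquad \chi(t)=2\Phi(-\sqrt{t/2}).
\end{equation}

The factor $B$ comes from the motion near the level, where the restoring force is almost constant.
After rescaling, this motion is
\begin{equation}\label{lin}
dx_t=v_t\,dt,\qquad dv_t=-(1+gv_t)\,dt+\sqrt{2g}\,dW_t .
\end{equation}
We write $P_{x,v}$ for its law when it starts at $(x,v)$.

\begin{prop}\label{prop}
Let $M=\sup_{t\ge0}x_t$. For all $v\in\R$ and $y>0$ we have $P_{0,v}(M>y)\le e^{v/g-y}$, and
$$\lim_{y\to+\infty}e^{y}P_{0,v}(M>y)=\frac{g\,B(g)}{\sqrt{2\pi}}\;e^{v/g-1/(2g^2)} .$$
\end{prop}

That the passage problem for (\ref{lin}) can be solved exactly is the discovery of \cite{mw}. We
need the constant in the compact form (\ref{B}), and give a proof that uses no eigenfunction
expansion.

\subsection{The index at every damping}

\begin{teo}\label{t1}
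Suppose that Condition (V) holds and let
$$\eta(u,\gamma)=A\big(\gamma S(u)\big)\,B\big(\gamma/V'(u)\big).$$
Then
$$\lim_{u\to+\infty}\ \sup_{\gamma>0}\ \sup_{T>0}\
\Big|P(\Nt_T(u)=0)-\exp\{-\eta(u,\gamma)\,\mu(u)\,T\}\Big|=0,$$
and the same holds with $P(\max_{[0,T]}X\le u)$ in place of $P(\Nt_T(u)=0)$.
\end{teo}

The supremum over $T$ makes the statement sharp in relative error, also when
$\eta(u,\gamma)\to0$. The next result follows at once from (\ref{AB}) and the strict monotonicity
of $A$ and $B$.

\begin{coro}\label{c1}
Suppose that Condition (V) holds.
\begin{enumerate}
\item[\rm(1)] For fixed $\gamma$, the process $X$ has an upcrossings index in the sense of
(\ref{def}) if and only if $V'(u)$ has a limit $V'(+\infty)\in[0,+\infty]$. In that case
$\eta=B(\gamma/V'(+\infty))$, with $B(0)=1$ and $B(+\infty)=0$.
\item[\rm(2)] If $\gamma$ varies with $u$, the error in Rice's approximation
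$P(\Nt_T(u)=0)\approx e^{-\mu(u)T}$ tends to zero uniformly in $T$ if and only if
$\gamma S(u)\to+\infty$ and $\gamma/V'(u)\to0$.
\end{enumerate}
\end{coro}

\subsection{Cluster sizes}

Let $u_n\to+\infty$ and $\gamma_n>0$. Define $\Delta_n$ and $g_n$ by (\ref{par}), and put
$\eta_n=\eta(u_n,\gamma_n)$ and $T_n=1/(\eta_n\mu(u_n))$. Every such sequence has a subsequence in
one of the five cases below. Let $N^*$ be the number of upcrossings of $0$ by (\ref{lin}) at
positive times. Let $P^0$ be the law of (\ref{lin}) started at a typical upcrossing, that is, with
$x_0=0$ and $v_0$ of density $ve^{-v^2/2}$, $v>0$.

\begin{teo}\label{t2}
Suppose that Condition (V) holds. In each of the following cases, the finite-dimensional
distributions of $\{\eta_n\Nt_{tT_n}(u_n)\}_{t\ge0}$ converge to those of a compound Poisson
process with rate $1$ and jump size $K>0$, where $E[K]=1$.
\begin{enumerate}
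\item[\rm(I)] If $\Delta_n\to0$, then $E[e^{-\lambda K}]=2/(1+\sqrt{1+4\lambda})$.
\item[\rm(II)] If $\Delta_n\to\Delta\in(0,+\infty)$, then $K/A(\Delta)$ has the distribution
$\widetilde\pi$ on $\{1,2,\dots\}$ given by
$$\sum_{k\ge1}\widetilde\pi(k)z^k
=1-\exp\Big\{-\sum_{k\ge1}\frac{z^k}{k}\big(1-\chi(k\Delta)\big)\Big\},\qquad 0\le z<1 .$$
\item[\rm(III)] If $\Delta_n\to+\infty$ and $g_n\to0$, then $K=1$.
\item[\rm(IV)] If $g_n\to g\in(0,+\infty)$, then $K/B(g)$ has the distribution $\widetilde\pi$ on
$\{1,2,\dots\}$ given by
$$\sum_{i>k}\widetilde\pi(i)=P^0(N^*=k)/B(g),\qquad k\ge0 .$$
\item[\rm(V)] If $g_n\to+\infty$, then $K$ is standard exponential.
\end{enumerate}
\end{teo}

\begin{nota}
Since $E[K]=1$, the reciprocal of the index is the asymptotic mean cluster size in all five cases.
Taking $k=0$ in (IV) gives $B(g)=P^0(N^*=0)$, the probability that an upcrossing is the last of its
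cluster. This is the continuous time form of the characterization on which the runs estimators of
\cite{seb,ms} rest.
\end{nota}

\begin{nota}
In case (II) we have $\widetilde\pi(1)=1-\chi(\Delta)$, and the second moment of $\widetilde\pi$ is
$\sigma^2=\big(1+2\sum_{k\ge1}\chi(k\Delta)\big)/A(\Delta)$. This is the quantity that governs the
variance of the blocks estimator in \cite{ms}.
\end{nota}

\subsection{A blocks estimator}

Divide the observation period into $k_n$ blocks of length $r_n$, and let $\Nt^{(i)}$ be the number
of upcrossings of $u_n$ in the $i$th block. Martins and Sebasti\~ao (2015) \cite{ms} suggest, as a
variant of their disjoint blocks estimator,
$$\widehat\eta_n=-\log\Big(\frac1{k_n}\sum_{i=1}^{k_n}\ind_{\{\Nt^{(i)}=0\}}\Big)\Big/
\Big(\frac1{k_n}\sum_{i=1}^{k_n}\Nt^{(i)}\Big).$$

\begin{coro}\label{c2}
Suppose that Condition (V) holds, $u_n\to+\infty$, $k_n\to+\infty$ and
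$r_n/T_n\to\tau\in(0,+\infty)$. Then $\widehat\eta_n/\eta_n\to1$ in probability, for every sequence
of dampings $\gamma_n>0$.
\end{coro}

\section{Application to two families of oscillators}

\begin{ex}[Linear oscillator]\rm
For $V(q)=q^2/2$ we have $S(u)=\pi u^2$. Hence, uniformly in $\gamma$ and $T$,
$$P\Big(\max_{[0,T]}X\le u\Big)
=\exp\Big\{-A(\pi\gamma u^2)\,B(\gamma/u)\,\frac{T}{2\pi}\,e^{-u^2/2}\Big\}+o(1).$$
Rice's approximation is valid exactly when $u^{-2}\ll\gamma\ll u$. For $\gamma\gg u$ the rate
becomes $u\Phi'(u)/\gamma$, which is Pickands' rate for the Ornstein--Uhlenbeck process. Thus $B$
describes the passage from the differentiable to the nondifferentiable theory of Gaussian extremes.
For small $\Delta=\pi\gamma u^2$ the true correction is of order $\Delta$, whereas Vanmarcke's
correction, in its original form, is of order $\sqrt\Delta$.
\end{ex}

\begin{ex}[Softening springs]\rm
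Let $V(q)=(1+q^2)^{d/2}$ with $d>0$, and fix $\gamma$. Then $\eta=1$ for $d>1$ and $\eta=0$ for
$d<1$. In the second case Theorem \ref{t1} still gives the rate of clusters, which is asymptotic to
$\sqrt{2\pi}\,V'(u)\mu(u)/\gamma$. For $d=1$ the marginal law is hyperbolic and $\eta=B(\gamma)$.
As $\gamma$ varies we obtain differentiable stationary processes with the same marginal law, the
same rate of upcrossings at every level, and every upcrossings index in $(0,1)$.
\end{ex}

\section{Conclusions}

High upcrossings of a randomly forced oscillator cluster by two mechanisms, and each contributes
one explicit factor to the upcrossings index. The potential enters the index only through $S(u)$
and $V'(u)$. Since the index is known exactly, these processes can also serve as test cases for its
estimators.

Some questions remain open. We have no closed form for the cluster size distribution in case (IV),
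and the compactness arguments used below give no rate of convergence. Systems with several degrees
of freedom are not covered.

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{1}\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{prop}}

We observe $x$ at the zeros of $v$, a device used for integrated processes by Isozaki and Kotani
(2000) \cite{ik}. This gives a L\'evy process, whose Wiener--Hopf factors we then evaluate.

\step{Step 1. Reduction to a L\'evy process.}
Since $d(x_t+v_t/g)=-dt/g+\sqrt{2/g}\,dW_t$, the process $\mathcal M_t=\exp(x_t+v_t/g)$ is a
martingale. The velocity is nonnegative when $x$ first reaches $y$, which gives the stated upper
bound. Under the measure tilted by $\mathcal M$, the velocity is again a recurrent
Ornstein--Uhlenbeck process. Hence $E_{0,v}[e^{x_{\tau_0}}]=e^{v/g}$, where $\tau_0$ is the first
zero of the velocity. As $x$ is monotone before $\tau_0$, the strong Markov property and dominated
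convergence reduce the proposition to the case $v=0$.

Start at $(0,0)$. Let $l_t$ be the local time of $v$ at $0$, normalized by
$d|v|=\operatorname{sgn}(v)\,dv+2\,dl$, and let $\xi$ be $x$ evaluated at the inverse of $l$. Then
$\xi$ is a L\'evy process with $E[e^{\xi_1}]=1$. It is nonlattice, because it has arbitrarily small
jumps. Its supremum is $M$, because $x_t\to-\infty$ and the maximum of $x$ is attained at a zero of
$v$. Let $\kappa(\zeta)=\log E[e^{\zeta\xi_1}]$ be its exponent, for $0\le\re\zeta\le1$.

\step{Step 2. The exponent.}
Put $\nu=\zeta(1-\zeta)/g^2$ and $\delta=(1-2\zeta)/g$. With $D_{-\nu}$ the parabolic cylinder
function, let
\begin{equation}\label{herm}
\He_\nu(t)=e^{t^2/4}D_{-\nu}(t)=\frac1{i\sqrt{2\pi}}\int_{1+i\R}s^{-\nu}e^{(s-t)^2/2}ds .
\end{equation}
This is entire in $(\nu,t)$, and $\He_0=1$. For $\nu>0$ it equals
$\Gamma(\nu)^{-1}\int_0^\infty s^{\nu-1}e^{-s^2/2-st}ds$, which is positive and decreasing in $t$.
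The functions $\He_\nu(\pm t)$ solve $f''-tf'-\nu f=0$, and their Wronskian is
$\sqrt{2\pi}\,e^{t^2/2}/\Gamma(\nu)$.

For $0<\zeta<1$ let $\varphi(v)=\He_\nu(\pm(v+\delta))/\He_\nu(\pm\delta)$ for $\pm v\ge0$, so that
$0<\varphi\le1$. By the It\^o--Tanaka formula,
$$\mathcal M_t^{\zeta}\,\varphi(v_t)\exp\{-(\varphi'(0+)-\varphi'(0-))\,l_t\}$$
is a local martingale. Until $l$ exceeds $1$ it is bounded by a multiple of $\mathcal M_t^\zeta$,
so it is uniformly integrable up to that time. Therefore $\kappa(\zeta)=\varphi'(0+)-\varphi'(0-)$,
that is,
\begin{equation}\label{kappa}
-\kappa(\zeta)\,\He_\nu(\delta)\He_\nu(-\delta)=\sqrt{2\pi}\,e^{\delta^2/2}/\Gamma(\nu).
\end{equation}
This extends to the strip by analyticity. Letting $\zeta\uparrow1$ gives
$\kappa'(1)=\sqrt{2\pi}\,e^{1/(2g^2)}/g^2$.

\step{Step 3. Factorization.}
We use two standard facts about a nonlattice L\'evy process with $\kappa(1)=0$ and
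$0<\kappa'(1)<+\infty$ (Bertoin and Doney (1994) \cite{bd}; Bertoin (1996) \cite[Chapter VI]{ber}).
First, $e^yP(M>y)$ has a finite limit $\mathcal C$. Second, the ladder height exponents give a
factorization
$$-\kappa=\kappa_+\kappa_-,\qquad E[e^{\zeta M}]=\kappa_+(0)/\kappa_+(\zeta)\quad(\re\zeta<1),$$
in which $\kappa_+(1-\cdot)$ and $\kappa_-$ are Laplace exponents of nonzero subordinators. It
follows that
$$\mathcal C=\lim_{\zeta\uparrow1}(1-\zeta)E[e^{\zeta M}]=\kappa_+(0)\kappa_-(1)/\kappa'(1).$$
So we have to prove that $\kappa_+(0)\kappa_-(1)=B(g)/g$.

On the half-planes $\re\zeta\le\frac12$ and $\re\zeta\ge\frac12$ respectively, $\kappa_+$ and
$\kappa_-$ have real parts bounded away from zero and grow at most linearly. The functions
$\log|\kappa_\pm|$ are therefore $O(\log(2+|\zeta|))$ and equal their Poisson integrals. The points
$0$ and $1$ have the same Poisson kernel on the line $\re\zeta=\frac12$, so
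\begin{equation}\label{pois}
\log\big(\kappa_+(0)\kappa_-(1)\big)
=\frac1{2\pi}\int_\R\frac{\log|\kappa(\frac12+is)|}{s^2+1/4}\,ds .
\end{equation}
For $\re\zeta<1$ define
$$\Theta(\zeta)=\Big(\frac{1-\zeta}{g}\Big)^{\nu}e^{-\zeta^2/(2g^2)}\,\He_\nu(\delta),
\qquad\text{so that }\Theta(0)=1 .$$
On the line $\zeta=\frac12+is$ we have $\nu=(s^2+\frac14)/g^2$ and $1-\zeta=\bar\zeta$. Since
$\delta^2=(\zeta^2+(1-\zeta)^2)/g^2-2\nu$, formula (\ref{kappa}) becomes
\begin{equation}\label{line}
|\kappa(\zeta)|\,|\Theta(\zeta)|^2=\sqrt{2\pi}\,\nu^\nu e^{-\nu}/\Gamma(\nu)
=\sqrt\nu\,e^{-\beta(\nu)} .
\end{equation}
The Poisson average of the logarithm of the right-hand side is $\log(B(g)/g)$. By (\ref{pois}), it
remains to show that $\log|\Theta|$ equals its Poisson integral on $\re\zeta<\frac12$. Its average
is then $\log|\Theta(0)|=0$.

\step{Step 4. The function $\Theta$.}
We establish three properties on the half-plane $\re\zeta\le\frac12$.

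(a) \emph{$\Theta$ has no zeros.} The nonzero function $f(v)=D_{-\nu}(v+\delta)$ and its derivative
decay at a Gaussian rate as $v\to+\infty$. As $\delta^2/4+\nu=1/(4g^2)$, it solves
$f''=(\frac{v^2}4-\frac12+\frac{\delta v}2+\frac1{4g^2})f$. Multiplying by $\bar f$, integrating
and using $\re\delta\ge0$, we get
$$-\re\big(f'(0)\overline{f(0)}\big)=\int_0^\infty\Big\{\Big|f'+\frac v2f\Big|^2
+\Big(\frac{v\re\delta}2+\frac1{4g^2}\Big)|f|^2\Big\}dv>0 .$$
Hence $f(0)\ne0$.

(b) \emph{Growth.} Taking absolute values in (\ref{herm}) gives
$\log|\Theta(\zeta)|\le C(1+|\zeta|^2)\log(2+|\zeta|)$. On the boundary line, (\ref{line}) gives the
two-sided bound $\log|\Theta|=O(\log(2+|s|))$.

(c) \emph{The negative axis.} Let $\zeta=-r<0$. Shift the contour in (\ref{herm}) and put
$s=(1+r)(1+t)/g$. This yields
$$\Theta(-r)=\frac{1+r}{ig\sqrt{2\pi}}\int_{i\R}
\exp\Big\{\frac{1+r}{g^2}\Big(r\,\Omega(t)+\frac{t^2}2\Big)\Big\}dt,\qquad
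\Omega(t)=\log(1+t)-t+\frac{t^2}2 .$$
The integrand has Gaussian decay for $\pi/3\le|\arg t|\le\pi/2$, so we may rotate the contour to
the rays $\arg t=\pm\pi/3$. There $\re t^2\le0$ and, because $\Omega'(t)=t^2/(1+t)$, also
$\re\Omega(t)\le-c_0\min(|t|^2,|t|^3)$ with $c_0>0$. Rescaling $t$ by $(g/r)^{2/3}$ and using
dominated convergence, we obtain Airy's integral:
$$\Theta(-r)\sim\sqrt{2\pi}\,\mathrm{Ai}(0)\,(r/g)^{1/3}\qquad(r\to+\infty).$$

Let $\Upsilon$ be $\log|\Theta|$ minus its Poisson integral, which is $O(\log(2+|\zeta|))$ by (b).
By (a), $\Upsilon$ is harmonic. It vanishes on the boundary and is invariant under conjugation. By
reflection, with $\frac12-\zeta=re^{i\vartheta}$,
$$\Upsilon=\sum_{k\text{ odd}}c_kr^k\cos k\vartheta .$$
Integrating over $|\vartheta|<\pi/2$ and using (b),
$$\int|\Upsilon|\cos\vartheta\,d\vartheta
=2\int\Upsilon^+\cos\vartheta\,d\vartheta-\frac\pi2c_1r=O(r^2\log r).$$
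Since $|\cos k\vartheta|\le k\cos\vartheta$ there for odd $k$, we get $c_k=0$ for $k\ge3$. Finally
(c) gives $c_1=0$. Thus $\Upsilon=0$.\fim

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

We show that a resolvent is almost constant away from the level, and we identify the constant by
computing a flux. The first idea is that of Landim {\it et al.} (2021) \cite{lms}. The use of
velocity moments in Step 2 comes from hypocoercivity (Dolbeault {\it et al.} (2015) \cite{dms}).
The action coordinate of Step 3 and the Wiener--Hopf method in case (II) follow \cite{mm}, with the
factorization of Spitzer (1956) \cite{spi}.

Fix a sequence $(u_n,\gamma_n)$ in one of the cases (I)--(V). We mostly omit the index $n$. We pass
to subsequences freely, since the final limits do not depend on them. The positive constants $C$
and $c_0$ do not depend on $n$. Put
$$h=V(u),\quad F=V'(u),\quad U=V-h,\quad H=\tfrac12p^2+U(q),\quad
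dm=e^{-H}dq\,dp=d\Pi/\mu(u).$$
For large $u$ the set $\{U<0\}$ is an interval $(b,u)$. Karamata's theorem and the uniform
convergence theorem for regularly varying functions give
\begin{equation}\label{rv}
\begin{gathered}
|b|\asymp u,\qquad uF\asymp h,\qquad u+F^{-1}+\sup\nolimits_{[b,u]}|V'|\le h^C,\\
|V'|\asymp F\ \text{ on }[2b,b/2]\cup[u/2,2u],\qquad
-U(q)\asymp F\min(q-b,u-q)\ \text{ on }(b,u),
\end{gathered}
\end{equation}
and $V'(u+x/F)/F\to1$ locally uniformly in $x$. Consequently $S(u)\asymp u\sqrt h$,
$\Delta\asymp gh^{3/2}$ and $\eta\asymp\min(\Delta,1,1/g)$. Also $\mu(u)\asymp e^{-h}$.

\step{Step 1. The resolvent.}
For any starting point, let $\Nt_t$ count the times $s\in[0,t)$ with $X_s=u$ and $Y_s>0$. Under
$\Pi$ this is a.s.\ the number of upcrossings, by Bulinskaya's lemma: a $C^1$ process whose
one-dimensional densities are uniformly bounded a.s.\ has no tangency to a given level
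\cite[Chapter 1]{aw}.

Fix $a>0$ and $\lambda\in(0,+\infty)$, and put $\alpha=a\eta\mu(u)$ and $z=e^{-\lambda\eta}$. In
cases (I) and (V) we also allow $\lambda=+\infty$, that is $z=0$, with $0^0=1$. Note that
$\alpha\le e^{-h/2}\min(1,\gamma)$ for large $n$. Take a smooth $\omega:\R\to[0,1]$ equal to $1$ for
$q\le u/3$ and to $0$ for $q\ge u/2$, and define
$$w(q,p)=\int_0^\infty\alpha e^{-\alpha t}E_{q,p}\big[z^{\Nt_t}\omega(X_t)\big]dt\in[0,1].$$
Let $L=p\partial_q-V'\partial_p+\gamma(\partial_p^2-p\partial_p)$ be the generator.

Let $\tau$ be the exit time of an open set and let $f_0$ be bounded and measurable. The function
$$f(q,p)=E_{q,p}\Big[\int_0^\tau\alpha e^{-\alpha t}\omega(X_t)dt
+e^{-\alpha\tau}f_0(X_\tau,Y_\tau)\Big]$$
solves $Lf=\alpha(f-\omega)$ in that set in the sense of distributions. It is smooth there, by
H\"ormander's hypoellipticity theorem \cite{hor} and the absolute continuity of the transition
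probabilities. By the strong Markov property, $w$ has this form on $\{q\ne u\}$ and on $\{p<0\}$.
On $\{p>0\}$ the function $(\ind_{\{q\le u\}}+z\ind_{\{q>u\}})w$ has this form, and the choice
$f_0=w$ gives a function that agrees with $w$ for $q>u$. Hence $Lw=\alpha(w-\omega)$ for $q\ne u$,
the one-sided limits at $q=u$ exist for $p\ne0$, and
\begin{equation}\label{jump}
w(u-,p)=z\,w(u+,p)\quad(p>0),\qquad w(u-,p)=w(u+,p)\quad(p<0).
\end{equation}

For a function $f(q,p)$, write $f^\pm(q,y)=f(q,\pm\sqrt{2(y-U(q))})$ if $y>U(q)$, and $f^\pm=0$
otherwise. For functions of $y$ put $(f,\phi)=\int f\phi\,e^{-y}dy$ and
$\mathcal D\phi=\phi''-\phi'$. The operator $\mathcal D$ is symmetric for this pairing. Let $f$ be
$w$ or $w^2$, let $\phi\in C_c^\infty(\R)$, and let $q_1<q_2$ lie on the same side of $u$, the
endpoints $u\pm$ being allowed. Integration by parts gives
\begin{equation}\label{green}
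\big[(f^+-f^-,\phi)\big]_{q_1}^{q_2}=\int_{q_1<q<q_2}
\Big\{\phi(H)Lf-\gamma f\,\big(p^2\,\mathcal D\phi(H)+\phi'(H)\big)\Big\}dm .
\end{equation}
As $\int(1+p^2)dm<+\infty$, we may let $\phi\uparrow1$.

Along a subsequence, let $c=\lim\int w\,d\Pi$ and put $j=a(1-c)$. Let $J(q)=(w^+-w^-,1)$, which
vanishes at $q=\pm\infty$. Since $\alpha\,dm=a\eta\,d\Pi$ and $\Pi(q>u/3)\to0$, formulas
(\ref{jump}) and (\ref{green}) with $f=w$ give
\begin{equation}\label{flux}
-\frac{J(q)}\eta\to j\ \text{ uniformly on }[u/2,u),\qquad
\frac{1-z}{\eta}\,\big(w^+(u+),1\big)\to j .
\end{equation}
For $f=w^2$ we have $Lf=2\alpha w(w-\omega)+2\gamma(\partial_pw)^2$. The boundary terms from the two
sides of $u$ add up to $(z^2-1)(w^+(u+)^2,1)\le0$. Therefore
\begin{equation}\label{energy}
\gamma\int(\partial_pw)^2dm\le a\eta .
\end{equation}
In each case we shall prove that $j=c\,\psi(\lambda)$ for finite $\lambda$, with an explicit
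function $\psi$. In cases (I) and (V) we shall also prove that $j\le c$ for $\lambda=+\infty$.

\step{Step 2. The resolvent is almost constant inside the well.}
Let $\langle\cdot\rangle$ denote the standard Gaussian average in $p$. Put
$\bar w(q)=\langle p^2w\rangle$ and $\rho(q)=\langle(\partial_pw)^2\rangle^{1/2}$. Then
\begin{equation}\label{rho}
\int\rho^2e^{-U}dq\le C\eta/\gamma,\qquad
|w(q,p)-\bar w(q)|^2\le C\rho(q)^2\,\frac{e^{p^2/2}}{1+|p|}.
\end{equation}
The first bound is (\ref{energy}). For the second, Cauchy--Schwarz gives
$|w(q,p)-w(q,0)|^2\le C\rho^2\int_0^{|p|}e^{s^2/2}ds$, and averaging gives
$|\bar w-w(q,0)|\le C\rho$.

For $\phi(p)$ in $C_c^\infty(\R)$, and by truncation for $\phi(p)=p$, we have on $q<u$
\begin{equation}\label{mom}
\frac{d}{dq}\langle p\phi w\rangle
=V'\langle\phi\,\partial_pw\rangle+\gamma\langle\phi'\partial_pw\rangle+\langle\phi Lw\rangle .
\end{equation}
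In particular $|\bar w'|\le(|V'|+\gamma)\rho+\alpha$. Let $I_\ell=[b+\ell,u-\ell]$, with
$0<\ell\le\frac12\min(u,|b|)$. By Cauchy--Schwarz, (\ref{rho}) and (\ref{rv}), the square of the
oscillation of $\bar w$ on $I_\ell$ is at most
$$C\frac\eta\gamma\int_{I_\ell}(V'^2+\gamma^2)e^Udq+C(\alpha u)^2
\le C\eta\,(g+1/g)\,e^{-c_0F\ell}+o(1).$$
Here $\eta g\le C$ and $\eta/g\le Ch^{3/2}$. Taking $\ell\asymp u$ shows that the oscillation on any
fixed compact interval tends to zero. On such an interval also
$\int\rho^2dq\le Ce^{-h}S(u)\to0$. Since $\Pi$ does not depend on $n$, we conclude that
\begin{equation}\label{const}
w\to c\ \text{ in }L^1(\Pi),\qquad
\sup_{I_\ell}|\bar w-c|^2\le C(1+\eta/g)\,e^{-c_0F\ell}+o(1).
\end{equation}

\step{Step 3. The limit equation when $g\to0$.}
This step covers cases (I)--(III). Put $\Lambda=\min(h,g^{-2/3})\to+\infty$, so that
$\eta\asymp g\Lambda^{3/2}$, and take $\ell=\sqrt\Lambda/F$. Then $\bar w\to c$ and $U\to-\infty$,
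uniformly on $I_\ell$. With $U^-=\max(-U,0)$, let
$$\sigma(q)=\gamma\int_q^u\sqrt{2U^-(q')}\,dq' .$$
Then $\sigma(b)=\Delta/2$, and $\sigma(q)\asymp g(F(u-q))^{3/2}$ on $[b,u]$. The two components of
$(b,u)\setminus I_\ell$ have $\sigma$-length $O(g\Lambda^{3/4})=o(\eta)$. For fixed $R$, if
$q\in[b,u]$ and $\sigma(q)\le R\eta$, then $\gamma(u-q)=O(g\Lambda)=o(\eta)$. In cases (I) and (II)
this applies to the whole of $[b,u]$.

Fix $\phi\in C_c^\infty(\R)$. The set of $p$ with $H\in\operatorname{supp}\phi$ has bounded length,
and on it $|p|=\sqrt{2U^-}+O(1)$. It is empty unless $b-C/F\le q\le u+C/F$, and
$\gamma/F=g=o(\eta)$. Since $|p|\,dp=\pm dy$ and $|Lw|\le\gamma$, formula (\ref{green}) becomes
\begin{equation}\label{bal}
\big[(w^+-w^-,\phi)\big]_{q_1}^{q_2}
=-\int_{q_1}^{q_2}(w^++w^-,\mathcal D\phi)\,|d\sigma|+O\big(\gamma(q_2-q_1)\big).
\end{equation}
If $U<\inf\operatorname{supp}\phi$ on $[q_1,q_2]$, then $\phi(H)$ vanishes near $p=0$, and
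(\ref{bal}) holds separately for the terms in $w^+$ and the terms in $w^-$. This is the case on
$I_\ell$. It is also the case on $[u-\ell,u]$ when $\operatorname{supp}\phi\subset(0,+\infty)$.

Parametrize one oscillation by $s\in[0,\Delta]$. For $q\in I_\ell$ put
$$G_n(\sigma(q),y)=w^-(q,y),\qquad G_n(\Delta-\sigma(q),y)=w^+(q,y).$$
On each of the three remaining $s$-intervals, which have length $o(\eta)$, let $G_n$ keep its value
at an adjacent endpoint. Use the separate identities on $I_\ell$, and use (\ref{bal}) on
$[b-C/F,b+\ell]$ to join the two branches. This gives
\begin{equation}\label{heat}
\big(G_n(s_2)-G_n(s_1),\phi\big)=-\int_{s_1}^{s_2}\big(G_n(s),\mathcal D\phi\big)ds+o(\eta),
\end{equation}
uniformly for $0\le s_1<s_2\le\min(\Delta,R\eta)$. The same identities on $[u-\ell,u]$ and
$[u,u+C/F]$, together with (\ref{jump}), give
\begin{align}
\big(w^+(u+)-G_n(0),\phi\big)&\to0
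&&\text{if }\operatorname{supp}\phi\subset(0,+\infty),\label{tr}\\
\big(G_n(\Delta)-(\ind_{\{y<0\}}+z\ind_{\{y>0\}})G_n(0),\phi\big)&\to0
&&\text{if }0\notin\operatorname{supp}\phi.\label{glue}
\end{align}
For $q\in I_\ell$, $y\ge-R$ and large $n$ we have $|d\sigma|\le2\gamma|p|\,dq$. Also
$e^{p^2/2}=e^{y-U}$. Hence (\ref{rho}) gives
\begin{equation}\label{L2}
\limsup_n\frac1\eta\int_0^{\min(\Delta,R\eta)}\!\!\int_{-R}^0|G_n(s,y)-c|^2dy\,ds\le C,
\end{equation}
where $C$ does not depend on $R$.

In cases (II) and (III), $\eta$ has a positive limit. By (\ref{heat}) and the Arzel\`a--Ascoli
argument, along a subsequence $G_n(s)\to G(s)$ weak-$*$ in $L^\infty(\R)$, uniformly for bounded
$s$. The limit is a bounded, weakly continuous solution of $\partial_sG+\mathcal DG=0$. Let $Z$ be
Brownian motion started at $0$ with generator $\mathcal D$, so that $Z_s$ is normal with mean $-s$
and variance $2s$. By uniqueness of bounded solutions of the heat equation,
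\begin{equation}\label{rep}
G_0(y):=G(0,y)=E[G(s,y+Z_s)] .
\end{equation}
By (\ref{L2}) and weak lower semicontinuity, $\int\|G(s)-c\|^2_{L^2(-\infty,0)}ds<+\infty$.

\step{Step 4. Case (III).}
Here (\ref{rep}) holds for every $s>0$, so
$$|G_0(y)-c|\le P(y+Z_s>0)+Cs^{-1/4}\|G(s)-c\|_{L^2(-\infty,0)} .$$
Letting $s\to+\infty$ along a suitable sequence gives $G_0=c$. By (\ref{flux}) and (\ref{tr}),
$j=c\,\psi(\lambda)$ with $\psi(\lambda)=1-e^{-\lambda}$.

\step{Step 5. Case (II).}
Now $\Delta$ and $z=e^{-\lambda A(\Delta)}$ denote the limits. By (\ref{glue}) and (\ref{rep}),
\begin{equation}\label{wh}
G_0(y)=E\big[\big((\ind_{(-\infty,0)}+z\ind_{(0,\infty)})G_0\big)(y+Z_\Delta)\big].
\end{equation}
Choosing $s>0$ in (\ref{rep}) with $G(s)-c\in L^2(-\infty,0)$ shows that $G_0(-\infty)=c$. For
$y<0$ the walk $y+Z_{k\Delta}$ drifts to $-\infty$, and it enters $(0,+\infty)$ with probability at
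most $e^y$. Iterating (\ref{wh}) therefore gives $|G_0(y)-c|\le e^y$. Define
$$\widehat G_+(\zeta)=\int_0^\infty G_0\,e^{-\zeta y}dy\quad(\re\zeta>0),\qquad
\widehat G_-(\zeta)=\int_{-\infty}^0(G_0-c)e^{-\zeta y}dy-\frac c\zeta\quad(\re\zeta<1).$$
Subtract $c$ from both sides of (\ref{wh}) and take transforms. For $0<\re\zeta<1$ we get
$$\widehat G_+=-\frac{1-E[e^{\zeta Z_\Delta}]}{1-zE[e^{\zeta Z_\Delta}]}\,\widehat G_-
=-R_+R_-\widehat G_-,\qquad
R_\pm(\zeta)=\exp\Big\{-\sum_{k\ge1}\frac{1-z^k}k
E\big[e^{\zeta Z_{k\Delta}};\,\pm Z_{k\Delta}<0\big]\Big\}.$$
The function $R_+$ and its reciprocal are bounded and analytic on $\re\zeta\ge\frac14$. The same
holds for $R_-$ on $\re\zeta\le\frac34$. Hence the two sides of
$$\widehat G_+/R_+-cR_-(0)/\zeta=-R_-\widehat G_--cR_-(0)/\zeta$$
define a bounded entire function, the pole at $0$ on the right being cancelled. It tends to zero as
$\zeta\to+\infty$, so it vanishes by Liouville's theorem. Since $E[\min(1,e^{Z_t})]=\chi(t)$,
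$$\widehat G_+(1)=cR_+(1)R_-(0)=c\exp\Big\{-\sum_{k\ge1}\frac{1-z^k}{k}\chi(k\Delta)\Big\}.$$
By (\ref{flux}) and (\ref{tr}), $j=(1-z)\widehat G_+(1)/A(\Delta)$. With (\ref{series}), this gives
$j=c\,\psi(\lambda)$, where
$$\psi(\lambda)=\exp\Big\{-\sum_{k\ge1}\frac{z^k}{k}\big(1-\chi(k\Delta)\big)\Big\}.$$

\step{Step 6. Case (I).}
Here $\eta\sim\Delta\to0$. By (\ref{heat}), along a subsequence $G_n(s)$ converges weak-$*$ to a
single function $G_0$ with values in $[0,1]$, uniformly for $s\in[0,\Delta]$. By (\ref{L2}),
$G_0-c\in L^2(-\infty,0)$. Add (\ref{bal}) over the two sides of $u$ and divide by $\eta$:
\begin{equation}\label{ode}
(G_0,\mathcal D\phi)=\lim_n\frac{1-z}\eta\,\big(w^+(u+),\phi\big).
\end{equation}
The right-hand side is zero when $\operatorname{supp}\phi\subset(-\infty,0)$. Hence
$G_0(y)=c-j'e^y$ for $y<0$, with a constant $j'$.

To find $j'$, use (\ref{green}) with $\phi=1$ on $(-\infty,-2]$ and $\phi=0$ on $[-1,+\infty)$,
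which is allowed because $H$ is bounded below. There are no boundary terms. We have
$\eta^{-1}\int\phi(H)Lw\,dm\to-j$. The remaining term involves only $\phi'$ and $\phi''$, and is
treated as in (\ref{bal}). We obtain $-j=(G_0,\mathcal D\phi)=-j'$. As $G_0\ge0$, it follows that
$j\le c$, also when $\lambda=+\infty$.

For finite $\lambda$, (\ref{ode}) and (\ref{tr}) give $\mathcal DG_0=\lambda G_0\ind_{\{y>0\}}$. So
$G_0$ is $C^1$ and, being bounded, equals $(c-j)e^{-\varsigma y}$ for $y>0$, where $\varsigma>0$
solves $\varsigma^2+\varsigma=\lambda$. Matching derivatives at $0$ gives $j=\varsigma(c-j)$. Thus
$j=c\,\psi(\lambda)$ with
$$\psi(\lambda)=\frac{\varsigma}{1+\varsigma}=1-\frac2{1+\sqrt{1+4\lambda}} .$$

\step{Step 7. Case (IV).}
Put $x=F(q-u)$ and $v=p$, and measure time in units of $1/F$. Then (\ref{model}) becomes
(\ref{lin}) with parameter $g_n$, except that the force $1$ is replaced by $V'(u+x/F)/F$. Fix $T$
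and a starting point other than $(0,0)$. By Girsanov's theorem and localization, the total
variation distance between these two processes on $[0,T]$ tends to zero.

For (\ref{lin}) driven by a common Brownian motion, the paths of $x$ converge in $C^1[0,T]$ as
$g_n\to g$. By Bulinskaya's lemma the limit path has only simple zeros, so the numbers of
upcrossings converge. Since $x_t\to-\infty$, we also have $N^*<+\infty$ a.s.

Under (\ref{lin}), $(x_T,v_T)$ is Gaussian, and its density is bounded uniformly in $n$ and
$T\ge1$. Apply (\ref{const}) with $\ell=R/F$, and use (\ref{rho}). For the rescaled oscillator we
obtain
$$\limsup_nE|w(x_T,v_T)-c|\le P_{x,v}(x_T>-R)+P_{x,v}(|v_T|>R')+C_{R'}\,e^{-c_0R}.$$
The right-hand side vanishes on letting $T$, $R$ and $R'$ tend to infinity in this order. Let $z$
now denote the limit $e^{-\lambda B(g)}$. As $\alpha/F\to0$, the Markov property at time $T$ gives
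$$w(x,v)\to c\,E_{x,v}[z^{N^*}]\quad(x<0),\qquad w(0+,v)\to c\,E_{0,v}[z^{N^*}]\quad(v>0).$$
The two relations in (\ref{flux}) then give, for every $x<0$,
$$jB(g)=c\,(1-z)E^0[z^{N^*}]=-c\int_\R v\,E_{x,v}[z^{N^*}]\,e^{-x-v^2/2}dv .$$
Thus $j=c\,\psi(\lambda)$ with $\psi(\lambda)=(1-z)E^0[z^{N^*}]/B(g)$.

Since $j=a(1-c)$, we have $c>0$. Cancel $c$ in the second equality and let $z\to0$:
$$P^0(N^*=0)=\int_\R v\,e^{-x}P_{0,v}(M>-x)\,e^{-v^2/2}dv .$$
Now let $x\to-\infty$. By Proposition \ref{prop}, dominated convergence and the identity
$\int ve^{v/g-v^2/2}dv=\sqrt{2\pi}\,e^{1/(2g^2)}/g$, the right-hand side tends to $B(g)$. Hence
$\psi(+\infty)=1$.

\step{Step 8. Case (V).}
Here $\eta\sim\sqrt{2\pi}/g$. Since
$\langle\partial_pw\rangle=\langle pw\rangle=e^UJ/\sqrt{2\pi}$, formula (\ref{mom}) gives
$$\bar w'=\gamma e^UJ/\sqrt{2\pi}+O(F\rho+\alpha)\qquad\text{on }[u/2,u).$$
Integrate over $[u-R/F,u]$. By (\ref{rho}), the error terms contribute $O(\sqrt{R\eta/g})+o(1)$. By
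(\ref{flux}), the main term tends to $-j(1-e^{-R})$. Using (\ref{const}) and letting
$R\to+\infty$, we obtain $\bar w(u-)\to c-j$. In particular $j\le c$, also when $\lambda=+\infty$.

On $[u-1/\gamma,u]$ we have $\gamma\int\rho\,dq\le C\sqrt\eta\to0$. So this interval contains a
point where $\rho=o(1)$. Moreover, by (\ref{mom}), $\bar w$ and $\langle p\phi w\rangle$ vary by
$o(1)$ on it, for each $\phi\in C_c^\infty(\R)$. With (\ref{rho}), this shows that
$w(u-,\cdot)\to c-j$ weak-$*$. For finite $\lambda$ we have $z\to1$ and $(1-z)/\eta\to\lambda$.
Hence (\ref{jump}) and (\ref{flux}) give $j=\lambda(c-j)$. Thus $j=c\,\psi(\lambda)$ with
$\psi(\lambda)=\lambda/(1+\lambda)$.

\step{Step 9. Conclusion.}
In all five cases $\psi(0+)=0$, $\psi'(0+)=1$ and $\psi(+\infty)=1$. For finite $\lambda$, the
equation $a(1-c)=c\,\psi(\lambda)$ gives $c=a/(a+\psi(\lambda))$. Put
$f_t(q,p)=E_{q,p}[\exp(-\lambda\eta\Nt_{tT_n})]$. Since $\omega\to1$ in $L^1(\Pi)$, stationarity and
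(\ref{const}) show that
$$\int_0^\infty ae^{-at}f_t\,dt\to\frac{a}{a+\psi(\lambda)}\quad\text{in }L^1(\Pi),
\qquad\text{for every }a>0 .$$
Along a subsequence this holds $\Pi$-a.e.\ for all rational $a$. As $f_t$ is monotone in $t$, the
continuity theorem for Laplace transforms gives $f_t\to e^{-t\psi(\lambda)}$ in $L^1(\Pi)$, for each
$t$.

By the Markov property and stationarity, the joint Laplace transforms of the increments of
$\eta\Nt_{tT_n}$ converge to the corresponding products. The limit is therefore a subordinator with
exponent $\psi$. Since $\psi(+\infty)=1$, it is compound Poisson with rate $1$, and
$\psi(\lambda)=1-E[e^{-\lambda K}]$ with $K>0$. Also $E[K]=\psi'(0+)=1$. The expressions found for
$\psi$ give the stated laws of $K$. This proves Theorem \ref{t2}.

We next show that $P(\Nt_{tT_n}=0)\to e^{-t}$. In cases (II)--(IV) this follows from Theorem
\ref{t2}, because the counts are integers and $\eta$ has a positive limit. In cases (I) and (V),
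take $\lambda=+\infty$. The inequality $j\le c$ gives $c\ge a/(a+1)$. As $w$ decreases in $\lambda$,
we also have $c\le a/(a+\psi(\lambda'))$ for every finite $\lambda'$. Thus $c=a/(a+1)$, and the
continuity theorem applies again.

By monotonicity the convergence is uniform in $t$. Every sequence $(u_n,\gamma_n)$ has a
subsequence in one of the five cases, so the first assertion of Theorem \ref{t1} follows. The second
holds because the two probabilities differ by at most $P(X_0>u)$.\fim

\subsection{Proof of Corollary \ref{c2}}

We may assume that one of the five cases holds. By Theorem \ref{t2}, the variables
$\eta_n\Nt^{(i)}$, $i\ge1$, converge in finite-dimensional distributions to i.i.d.\ variables with
mean $\tau$ and an atom $e^{-\tau}$ at zero. Their means $r_n/T_n$ converge to $\tau$, so they are
uniformly integrable. By Theorem \ref{t1}, $P(\Nt^{(i)}=0)$ converges to the full atom $e^{-\tau}$.
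Hence the indicators $\ind_{\{\Nt^{(i)}=0\}}$ also converge jointly to i.i.d.\ variables.

Consider either of these two stationary arrays, and split the $k_n$ blocks into groups of a fixed
size $k$. By the triangle inequality, the $L^1$ distance of the overall average from the limiting
mean is at most the same distance for one group, plus $o(1)$. This tends to zero on letting
$n\to+\infty$ and then $k\to+\infty$. So the two averages converge in probability to $\tau$ and
$e^{-\tau}$, and $\widehat\eta_n/\eta_n\to1$.\fim

\end{document}
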